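# Recursive Data-Driven Characterization of Linear Time-Varying Systems with Norm-Bounded Variations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear time-varying (LTV) systems with $n$ states and $m$ inputs, a norm-bounded prior set, bounded noise, and a known norm bound on the variation of the system matrices over each time lag. Adaptive min-max model predictive control (MPC) encloses the current matrices by intersecting one set per past sample. We ask how much larger this enclosure is than the exact data-consistent set, where size is measured by the worst-case one-step prediction error. Under Lipschitz bounds, the worst-case loss after $t$ samples is of order $t$. We then study the recursion in which each sample is first intersected with the set computed at its own time. With $d=n+m$, its loss is at most $140d^{3/2}$ for all lag bounds, all data and all $t$. For periodic Lipschitz bounds with any real period, it is at most $28\sqrt{d\ln d}$. For every irrational period, it can reach $\sqrt{d-1}/13$ already with one state. The results concern the sets themselves, not their efficient representation.

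**Index Terms**—Data-driven control, LTV systems, set-membership estimation, min-max MPC, Lipschitz selections.

## I. Introduction

Robust data-driven controllers are designed for every system that could have produced the measurements [2], [3]. Their performance therefore depends on how tightly these systems are enclosed. For a time-invariant system with pointwise noise bounds, intersecting the sets given by the individual samples loses nothing.

For LTV systems, it is common to enlarge the set of each sample according to its age before intersecting [4], [5]. Xie, Berberich and Allgöwer [1] allow a separate variation bound for every lag, which covers Lipschitz and periodic dynamics at once, and build an adaptive min-max MPC scheme on the resulting set. This construction compares every sample with the present, but never compares two past samples with each other. The exact consistent set does, at the price of coupling the matrices at all past times.

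If only the one-step variation is bounded, the exact set obeys the classical recursion that alternates intersection and enlargement [6], as used in adaptive MPC [7]. This recursion has an obvious extension to bounds at all lags. In constraint satisfaction the extension is called directional arc consistency, and it is exact on suitably ordered trees [8]. Bounds at several lags, however, create cycles, and errors might accumulate around them as data arrive. We are not aware of an estimate of the resulting loss, nor of the loss of the set in [1].

The closest mathematical work concerns Lipschitz selections of set-valued maps. Fefferman and Shvartsman [9] proved a finiteness principle whose constant depends on the dimension in an unspecified way. Shvartsman [10] showed that two rounds of intersecting enlarged sets produce a Lipschitz set-valued map for planar sets and for segments. We borrow this operation, and the use of the Steiner point [11], which has also been applied to LTV systems in [12]. The additional structure in our problem is the order of time.

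In this paper, we determine how much these characterizations lose under norm bounds. For Lipschitz bounds, the set of [1] loses a factor of order $t$ in the worst case. The recursion, although it never revises a past set, loses at most $140d^{3/2}$, whatever the lag bounds, the data and the record length. For periodic Lipschitz bounds with an irrational period, its worst-case loss in terms of $d$ is $\sqrt d$, up to constants and a factor $\sqrt{\ln d}$. For badly approximable periods, its worst-case loss in terms of $t$, over all dimensions, is of order $\sqrt{\ln t}$.

Section II states the assumptions. Section III defines the three sets and treats Lipschitz bounds. Sections IV and V treat arbitrary and periodic bounds. Section VI applies the results to min-max MPC, Section VII gives two examples, and Section VIII lists open problems.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, with closed unit balls $\mathbb B$ for vectors and $\mathcal B$ for matrices. Sums of sets are Minkowski sums. The support function of a compact convex set $E$ is $h_E(\xi)=\max_{y\in E}\langle\xi,y\rangle$. We write $\|x\|_P^2=x^\top Px$ and $d=n+m\ge2$.

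## II. Problem Setup

We consider the system
$$x_{s+1}=\Theta_sz_s+\omega_s,\qquad \Theta_s=[A_s\ \ B_s],\qquad z_s=\begin{bmatrix}x_s\\u_s\end{bmatrix},\tag{1}$$
with measured state $x_s\in\mathbb R^n$ and input $u_s\in\mathbb R^m$. The matrices $\Theta_s$ and the noise $\omega_s$ are unknown.

**Assumption 1.** For known $\bar\Theta$, $\alpha>0$ and $\bar\omega\ge0$, we have $\Theta_s\in\Sigma_p=\bar\Theta+\alpha\mathcal B$ and $\|\omega_s\|\le\bar\omega$ for all $s\in\mathbb N$.

**Assumption 2.** For known $L_0=0$ and $L_1,L_2,\ldots\ge0$, we have
$$\|\Theta_s-\Theta_\tau\|\le\rho(s,\tau):=L_{|s-\tau|}\qquad\text{for all }s,\tau\in\mathbb N,$$
and $\rho$ satisfies the triangle inequality.

**Remark 1.** These are the assumptions of [1] for norm balls. We do not treat ellipsoids whose shape changes with the lag. The triangle inequality can always be arranged: replacing $\rho$ by the shortest-path distance that it generates does not change the admissible systems.

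Two cases of Assumption 2 are of particular interest.

(i) *Lipschitz bounds:* $L_i=\beta i$ with $\beta>0$.

(ii) *Periodic Lipschitz bounds:* $L_i=\beta\operatorname{dist}(i,T\mathbb Z)$ with $\beta,T>0$. They describe samples of a $\beta$-Lipschitz matrix function of period $T$. The period need not be a multiple of the sampling time.

## III. Data-Driven Characterizations

Let $\mathcal D_s=\{\Theta:\|x_{s+1}-\Theta z_s\|\le\bar\omega\}$. The set used in [1] at time $t$, including the prior knowledge, is
$$\mathcal S_t=\Sigma_p\cap\bigcap_{s<t}\big(\mathcal D_s+\rho(t,s)\mathcal B\big).\tag{2}$$
The *recursive set* is defined by $\mathcal R_0=\Sigma_p$ and
$$\mathcal R_t=\Sigma_p\cap\bigcap_{s<t}\big((\mathcal R_s\cap\mathcal D_s)+\rho(t,s)\mathcal B\big).\tag{3}$$
The *exact set* $\mathcal C_t$ consists of the last members of all sequences $\Theta'_0,\ldots,\Theta'_t\in\Sigma_p$ with $\Theta'_s\in\mathcal D_s$ for $s<t$ and $\|\Theta'_s-\Theta'_\tau\|\le\rho(s,\tau)$ for $s,\tau\le t$. By induction,
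$$\Theta_t\in\mathcal C_t\subseteq\mathcal R_t\subseteq\mathcal S_t .$$

To measure these sets, we repeat the three definitions in $\mathbb R^d$. We replace $\Sigma_p$ by $\alpha\mathbb B$, $\mathcal B$ by $\mathbb B$, and $\mathcal D_s$ by $D_s=\{\theta:|\theta^\top z_s|\le\bar\omega\}$. This gives compact convex sets $C_t\subseteq R_t\subseteq S_t$ that are symmetric about the origin. The following standard argument of worst-case estimation [3] relates them to prediction errors.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Let $\mathcal X_t$ be one of the three matrix sets and $X_t$ its counterpart in $\mathbb R^d$. Then, for all $z\in\mathbb R^d$,
$$\operatorname{diam}(\mathcal X_tz)\le2h_{X_t}(z).$$
If the true system and noise satisfy the assumptions with $\alpha$, $\bar\omega$ and all $L_i$ multiplied by $1-\delta$, where $\delta\in(0,1]$, then also $\operatorname{diam}(\mathcal X_tz)\ge2\delta h_{X_t}(z)$.

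*Proof.* Once the definition is unrolled, membership in $\mathcal X_t$ means that certain auxiliary matrices exist. Each is attached to a time instant, and they obey prior, data and variation constraints. Membership in $X_t$ means the same for vectors. Fix a unit vector $\nu\in\mathbb R^n$.

Given two solutions of the matrix constraints, the vectors $\frac12(\Theta-\Theta')^\top\nu$ solve the vector constraints. This gives the upper bound.

Given a solution of the vector constraints, replace each vector $\theta$ attached to time $s$ by $\Theta_s\pm\delta\nu\theta^\top$. By the triangle inequality, either sign gives a solution of the matrix constraints. This gives the lower bound. ∎

We define the *loss* of a characterization as
$$\kappa_t(X)=\inf\{\kappa\ge1:\ X_t\subseteq\kappa C_t\}.$$
For noise-free data generated by $\bar\Theta$, we may take $\delta=1$. The loss is then exactly the largest factor by which the set of predicted states is too wide. For data with margin $\delta$, that factor is at most $\kappa_t(X)/\delta$.

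**Theorem 1.** Suppose Assumptions 1 and 2 hold with $L_i=\beta i$, and let $t\ge2$. Then

(i) $\mathcal R_t=\mathcal C_t$ and $\kappa_t(R)=1$;

(ii) $\kappa_t(S)\le2t$;

(iii) if $n=m=1$, $\bar\Theta=[2\ \ 1]$, $\bar\omega=0$ and $\alpha\ge2\beta t^2$, there is a trajectory of the system $\bar\Theta$ with $\kappa_t(S)\ge2t/5$.

*Proof.* Part (i) is classical [6]. Starting from a point of $\mathcal R_t$, go backwards and choose $\Theta'_s\in\mathcal R_s\cap\mathcal D_s$ within $\beta$ of $\Theta'_{s+1}$. All other variation bounds follow from the triangle inequality. The same argument applies to vectors.

For (ii), let $\theta_t\in S_t$ and let $\theta_s$ be its projection onto $D_s$. Then $\|\theta_s\|\le\alpha$ and $\|\theta_s-\theta_t\|\le\beta t$. Hence $\|\theta_s-\theta_\tau\|\le2t\rho(s,\tau)$, and dividing the sequence by $2t$ shows that $\theta_t/(2t)\in C_t$.

For (iii), consider the trajectory
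$$z_0=(1+1/t,\ -1-2/t),\qquad z_s=(1,-1)\quad\text{for }s\ge1.\tag{4}$$
Here $\sqrt2\le\|z_0\|\le5/2$. The vector $\sqrt2\beta t^2(1,1)$ has norm $2\beta t^2$, lies in $D_s$ for $s\ge1$, and is within $\beta t$ of $D_0$. It therefore belongs to $S_t$.

In a sequence defining a point of $C_t$, we have $\theta_1=c(1,1)$ for some $c$, and
$$|c|/t=|(\theta_1-\theta_0)^\top z_0|\le5\beta/2 .$$
Thus $\|\theta_t\|\le\sqrt2|c|+\beta t\le5\beta t$. ∎

**Remark 2.** In (4), the information lies in the difference between two consecutive samples. The set (2) allows the system to vary by almost $2\beta t$ between them, although it can only vary by $\beta$.

## IV. Arbitrary Variation Bounds

We call nonempty compact convex sets $E_0,\ldots,E_t\subset\mathbb R^q$, $q\ge2$, *forward nested* if
$$E_s\subseteq E_\tau+\rho(s,\tau)\mathbb B\qquad\text{for all }\tau\le s.\tag{5}$$
By (3), this holds for $E_s=R_s\cap D_s$, $s<t$, and $E_t=R_t$. A *$K$-selection* is a sequence $f_s\in E_s$ with $\|f_s-f_\tau\|\le K\rho(s,\tau)$. We abbreviate $h_s=h_{E_s}$.

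### A. From One-Sided to Two-Sided Inclusions

Condition (5) holds in only one direction for each pair of instants. We first show that one further intersection gives inclusions in both directions.

**Lemma 2.** Suppose (5) holds. For $a,s\le t$ and $y\in E_s$, there is $\tilde y\in\mathbb R^q$ with
$$\|\tilde y-y\|\le3\rho(a,s),\qquad \operatorname{dist}(\tilde y,E_\tau)\le9\rho(a,\tau)\quad\text{for all }\tau\le s.$$

*Proof.* Set $s_0=s$ and $y_0=y$. Let $s_{k+1}$ be the latest $\tau\le s_k$ with $\rho(a,\tau)<\rho(a,s_k)/2$, and stop if there is none. By (5), choose $y_{k+1}\in E_{s_{k+1}}$ within $\frac32\rho(a,s_k)$ of $y_k$. The last point $\tilde y$ of this finite sequence satisfies $\|\tilde y-y_k\|\le3\rho(a,s_k)$ for every $k$.

For $\tau\le s$, take the last $k$ with $s_k\ge\tau$. Then $\rho(a,s_k)\le2\rho(a,\tau)$, so
$$\operatorname{dist}(\tilde y,E_\tau)\le3\rho(a,s_k)+\rho(s_k,\tau)\le9\rho(a,\tau).\qquad∎$$

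**Lemma 3.** Suppose (5) holds. Let $\lambda=7\sqrt q$ and
$$G_a=\bigcap_{s\le t}\big(E_s+\lambda\rho(a,s)\mathbb B\big).$$
Then $\emptyset\ne G_a\subseteq E_a$, $G_t=E_t$, and $G_b\subseteq G_a+14q\,\rho(a,b)\mathbb B$ for all $a,b\le t$.

*Proof.* Since $\lambda\ge9$, Lemma 2 with $s=t$ shows that $G_a\neq\emptyset$. The term $s=a$ gives $G_a\subseteq E_a$, and (5) gives $G_t=E_t$.

Fix $\varepsilon>0$ and replace $\rho(a,s)$ in the definition of $G_a$ by $\rho_s=\rho(a,s)+\varepsilon$. The intersected sets then have a common interior point. By [13, Cor. 16.4.1], the support function of their intersection is the attained minimum
$$g_a(\xi)=\min\Big\{\sum_s\big(h_s(\eta_s)+\lambda\rho_s\|\eta_s\|\big):\ \sum_s\eta_s=\xi\Big\}.\tag{6}$$
Take a minimizer. Rescaling its terms by nonnegative factors is a linear program with $q$ equality constraints. We may therefore assume that there are $N\le q$ nonzero terms. Denote them by $\eta_1,\ldots,\eta_N$, at times $s_1<\dots<s_N$, and put $\xi_j=\eta_1+\dots+\eta_j$.

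We show that each term is almost non-obtuse to the sum of the earlier ones. Let $j<N$ and $s=s_{j+1}$. Apply Lemma 2 to a maximizer of $\langle\xi_j,\cdot\rangle$ over $E_s$. This gives
$$h_s(\xi_j)\le\sum_{i\le j}\big(h_{s_i}(\eta_i)+\lambda\rho_{s_i}\|\eta_i\|\big)+3\rho_s\|\xi_j\|.\tag{7}$$
For $c\in(0,1)$, multiply $\eta_1,\ldots,\eta_j$ by $1-c$ and add $c\xi_j$ to $\eta_{j+1}$. By (7), the objective in (6) increases by at most
$$\rho_s\big(3c\|\xi_j\|+\lambda\|\eta_{j+1}+c\xi_j\|-\lambda\|\eta_{j+1}\|\big).$$
By optimality, this quantity is nonnegative. Dividing by $c$ and letting $c\to0$ yields
$$\langle\eta_{j+1},\xi_j\rangle\ge-\tfrac3\lambda\|\eta_{j+1}\|\|\xi_j\|.$$
Consequently,
$$\|\xi_{j+1}\|^2\ge\Big(1-\frac{18}{\lambda^2}\Big)\|\xi_j\|^2+\frac12\|\eta_{j+1}\|^2 .$$
Since $(1-18/\lambda^2)^q\ge1/2$, we obtain $\|\xi\|^2\ge\frac14\sum_i\|\eta_i\|^2$. Hence $\sum_i\|\eta_i\|\le2\sqrt q\|\xi\|$.

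Using the same decomposition at $b$ gives
$$g_b(\xi)\le g_a(\xi)+\lambda\rho(a,b)\sum_i\|\eta_i\|\le g_a(\xi)+14q\,\rho(a,b)\|\xi\|.$$
The claim follows as $\varepsilon\to0$. ∎

### B. Bound on the Loss

The passage from Lemma 3 to a selection is standard; compare [10], [11].

**Lemma 4.** Suppose (5) holds. Every $y\in E_t$ is the last member of a $140q^{3/2}$-selection.

*Proof.* Let $K=14q$ and $G'_a=G_a\cap(y+2K\rho(a,t)\mathbb B)$. These sets are nonempty by Lemma 3, and $G'_t=\{y\}$. We claim that
$$G'_b\subseteq G'_a+10K\rho(a,b)\mathbb B.\tag{8}$$
Put $r=K\rho(a,t)$ and $r'=K\rho(a,b)$. A point of $G'_b$ is within $r'$ of some $y_1\in G_a$, and $\|y_1-y\|=2r+e$ with $e\le3r'$. If $e\le0$, then $y_1\in G'_a$. Otherwise, take $y_2\in G_a$ within $r$ of $y$. The point $y_1+\frac e{r+e}(y_2-y_1)$ lies in $G'_a$ and is within $3e\le9r'$ of $y_1$. This proves (8).

For a standard Gaussian vector $g\in\mathbb R^q$, the Steiner point of a compact convex set $G$ is
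$$\operatorname{st}(G)=\mathbb E[h_G(g)g]=\mathbb E[\nabla h_G(g)]\in G.$$
It is $\sqrt q$-Lipschitz in the Hausdorff distance, because $\mathbb E[\|g\|\,|\langle g,\nu\rangle|]\le\sqrt q$ for unit vectors $\nu$. Thus $f_a=\operatorname{st}(G'_a)$ is the required selection. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold. For every $t$ and all data generated by (1),

(i) $\kappa_t(R)\le140d^{3/2}$;

(ii) $\mathcal R_t$ is contained in the exact set for the variation bounds $140n^2d^{3/2}L_i$, with the same prior set and noise bound.

*Proof.* For (i), apply Lemma 4 to $E_s=R_s\cap D_s$, $s<t$, and $E_t=R_t$. These sets are convex and contain the origin. Dividing the selection by $140d^{3/2}$ therefore gives a sequence that is admissible for $C_t$.

For (ii), use the sets $\mathcal R_s\cap\mathcal D_s$ and $\mathcal R_t$, which contain the true matrices. In the Frobenius norm on $\mathbb R^{nd}$, they satisfy (5) with $\sqrt n\rho$ in place of $\rho$. Lemma 4 gives the factor $140(nd)^{3/2}\sqrt n$, and the spectral norm is at most the Frobenius norm. ∎

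**Remark 3.** Part (ii) needs no margin in the sense of Lemma 1. Every matrix kept by the recursion is explained by an entire system trajectory, which varies faster than allowed by at most a factor depending on $n$ and $m$.

## V. Periodic Variation Bounds

In this section, $L_i=\beta\operatorname{dist}(i,T\mathbb Z)$. We place the instant $s\le t$ at position $\beta((t-s)\bmod T)$ on a circle of circumference $\beta T$. Then $\rho$ is the distance along the circle.

### A. Upper Bounds

Let $\Delta_t$ be the smallest positive value among $L_1,\ldots,L_t$. If there is none, all three sets coincide.

**Theorem 3.** Suppose Assumptions 1 and 2 hold with periodic Lipschitz bounds and that $\Delta_t$ exists. For all data generated by (1),
$$\kappa_t(R)\le\min\Big\{2\sqrt{\ln(\beta T/\Delta_t)},\ \ 28\sqrt{d\ln d}\Big\}.$$

*Proof.* Let $E_s=R_s\cap D_s$ for $s<t$, $E_t=R_t$, and $\theta\in R_t$. Part I constructs a selection by subdividing the circle. Parts II and III bound its slopes in two ways.

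**Part I: Construction.** At each position we keep only the latest instant. By (5), a value chosen for it is also valid for the others. Cut the circle at $t$. This gives an interval of length $\beta T$, both of whose endpoints represent $t$. Assign to it a weight $w_0\in(0,1]$, and to both endpoints the value $w_0\theta$.

Throughout the construction, an interval has endpoints $a,b$ that are later than all instants inside it. It also has a weight $w\le1$, with $f_a\in wE_a$ and $f_b\in wE_b$. Let $l$ be its length and $v=(f_b-f_a)/l$ its slope.

If the interval has instants inside, split it at the latest one, $s$, into pieces of lengths $l_a$ and $l_b$. Both pieces receive the weight
$$w'=w+\gamma\min\{l_a,l_b\},$$
where the rate $\gamma\ge0$ is specified below. Let $f_s$ be the projection of $\bar f=(l_bf_a+l_af_b)/l$ onto $w'E_s$.

If $f_s=\bar f$, both pieces have slope $v$. Otherwise write $\bar f-f_s=\sigma\nu$ with $\sigma>0$ and $\|\nu\|=1$. Then $\langle\nu,f_s\rangle=w'h_s(\nu)$, and (5) gives
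$$\langle\nu,f_a-f_s\rangle\le l_a-(w'-w)h_s(\nu),\qquad\langle\nu,f_b-f_s\rangle\le l_b-(w'-w)h_s(\nu).\tag{9}$$
Combining these with coefficients $l_b/l$ and $l_a/l$, we get $\sigma+(w'-w)h_s(\nu)\le2l_al_b/l$. In particular,
$$\sigma\le2l_al_b/l,\qquad\gamma h_s(\nu)\le2.\tag{10}$$

The two new slopes are $v_a=v-\sigma\nu/l_a$ and $v_b=v+\sigma\nu/l_b$. By (9),
$$-1\le\langle\nu,v_a\rangle\le\langle\nu,v\rangle\le\langle\nu,v_b\rangle\le1 .$$
Hence a piece of length $l'$ and slope $v'$ satisfies
$$v'-v\in\mathbb R\nu,\qquad\|v'-v\|\le2(1-l'/l),\tag{11}$$
$$\|v'\|^2-\|v\|^2=\langle\nu,v'\rangle^2-\langle\nu,v\rangle^2\le\min\{1,\ 4\ln(l/l')\}.\tag{12}$$

When no interior instants remain, suppose that all weights are at most $1$ and all slopes have norm at most $K\ge1$. Then $f$ is a $K$-selection, and so $w_0\theta/K\in C_t$.

**Part II: The first bound.** Take $w_0=1$ and $\gamma=0$. The initial slope is zero, and the final intervals have length at least $\Delta_t$. Summing (12) along a chain of nested intervals gives $\|v\|^2\le4\ln(\beta T/\Delta_t)$. This number exceeds $1$, since $\Delta_t\le\beta T/2$.

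**Part III: The second bound.** Define the widths
$$\mu_j(s)=\min_{\dim V=j}\ \max_{y\in V,\ \|y\|\le1}h_s(y),\qquad j=0,\ldots,d,$$
and set $\mu_{d+1}(s)=\infty$. They are nondecreasing in $j$. By (5), $\mu_j(\tau)\ge\mu_j(s)-\rho(s,\tau)$ for $\tau\le s$.

Each interval carries a label $(j,\Lambda)$ such that $\Lambda\ge l$ and $\mu_{j+1}(\tau)\ge\Lambda$ for all its interior instants $\tau$. The initial label is $(d,\beta T)$, and pieces inherit their label.

Before splitting at $s$, we check whether $\mu_j(s)>2l$. If so, we replace the label by $(j',l)$, where $j'<j$ is the largest index with $\mu_{j'}(s)\le2l$. The new label is valid because $\mu_{j'+1}(\tau)\ge\mu_{j'+1}(s)-l>l$. Thus $\mu_j(s)\le2l$ at every split.

Along a chain of nested intervals, call the splits with a common label a *phase*. There are at most $d+1$ phases. We choose
$$w_0=\frac12,\qquad\gamma=\frac1{4(d+1)\sqrt{l\Lambda}} .$$

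Consider a phase with label $(j,\Lambda)$ and splits at $s_1,\ldots,s_N$. Let $l_i,v_i$ be the length and slope before split $i$, and $l_{N+1},v_{N+1}$ those after the last split. For every $k\le N$,
$$\sum_{i=k}^N\frac{l_i-l_{i+1}}{\sqrt{l_i\Lambda}}\le2\sqrt{l_k/\Lambda}.\tag{13}$$
The smaller piece in split $i$ has length at most $l_i-l_{i+1}$. By (13), the weight increases by at most $1/(2(d+1))$ per phase, so it never exceeds $1$.

Let $V$ attain $\mu_j(s_N)\le2l_N$. By (5), $h_{s_i}\le3l_i\|\cdot\|$ on $V$. Let $\nu_i$ be the unit vector in split $i$, if there is one, and let $y_i$ be its component orthogonal to $V$. By symmetry of $E_{s_i}$, we have $h_{s_i}(y_i)\le h_{s_i}(\nu_i)+3l_i$. If $y_i\ne0$, testing the subspace $V+\mathbb Ry_i$ gives
$$\Lambda\le\mu_{j+1}(s_i)\le3l_i+\frac{h_{s_i}(\nu_i)+3l_i}{\|y_i\|}.$$
By (10), $h_{s_i}(\nu_i)\le8(d+1)\sqrt{l_i\Lambda}$. Since $\|y_i\|\le1$ and $l_i\le\Lambda$, it follows that
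$$\|y_i\|\le(8d+14)\sqrt{l_i/\Lambda}\le15d\sqrt{l_i/\Lambda}.\tag{14}$$

Put $M=(60d^2)^2$. By (12), the splits with $l_i>\Lambda/M$ increase $\|v\|^2$ by at most $4\ln M+1$ in total.

If further splits remain, then by (11), (13) and (14) they change the component of $v$ orthogonal to $V$ by at most $60d/\sqrt M=1/d$ in total. The component of $v_N$ in $V$ has norm at most $5$. Indeed, for a unit vector $y\in V$, the endpoint values at split $N$ satisfy $|\langle y,f_a\rangle|\le2l_N+l_a$ and $|\langle y,f_b\rangle|\le2l_N+l_b$. The last split adds at most $1$ to $\|v\|^2$.

In either case,
$$\|v_{N+1}\|\le\sqrt{\|v_1\|^2+4\ln M+27}+1/d .$$
After at most $d+1$ phases, we obtain$$\|v\|\le\sqrt{(d+1)(60+16\ln d)}+\frac{d+1}d\le14\sqrt{d\ln d}.$$
Since $w_0=1/2$, the second bound follows. ∎

**Remark 4.** Inequality (12) makes the errors of successive scales add in quadrature. The growing weights ensure that, after a limited range of scales in each phase, corrections occur only in directions in which the sets are thin. In those directions they cannot accumulate.

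### B. Lower Bound

We call $T$ *badly approximable* if $\operatorname{dist}(i/T,\mathbb Z)\ge c/i$ for some $c>0$ and all $i\ge1$. Every quadratic irrational has this property.

**Theorem 4.** Consider periodic Lipschitz bounds with an irrational period $T$. Let $n=1$, $m\ge1$, $\bar\Theta=[1\ \cdots\ 1]$, $\bar\omega=0$ and $\alpha\ge2\sqrt m\,\beta T$.

(i) There are a time $t$ and a trajectory of the system $\bar\Theta$ with $\kappa_t(R)\ge\sqrt m/13$.

(ii) If $T$ is badly approximable, there is such a trajectory with $t=2^{m+1}-2$ and $\kappa_t(R)\ge c_T\sqrt{\ln t}$, where $c_T>0$ depends only on $T$.

*Proof.* By scaling, assume that $\beta T=1$, so $L_i=\operatorname{dist}(i/T,\mathbb Z)$. We choose $c\le1/2$ and integers $N_0=0$, $N_j\ge2N_{j-1}+2$, such that
$$L_i\ge c/N_j\qquad\text{for }1\le i\le N_j,\quad j=1,\ldots,m.\tag{15}$$
For (ii), take $N_j=2^{j+1}-2$. For (i), Dirichlet's theorem gives reduced fractions $a/b$ with arbitrarily large $b$ and $|1/T-a/b|<1/b^2$. Then $L_i\ge1/(2b)$ for $1\le i\le b/2$. So (15) holds with $c=1/6$ and $N_j=\lfloor b_j/2\rfloor$ for suitable denominators $b_j$.

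Let $t=N_m$. An instant $s$ has *level* $j$ if $N_{j-1}<t-s\le N_j$. Give the instants of each level signs $\epsilon_s=\pm1$ that alternate in the order of their positions.

Start from $x_0=1$. At an instant of level $j$, let the $j$th input be $-\epsilon_sk_jx_s$, where $k_j=2N_j\sqrt m/c$, and let the other inputs vanish. Since $k_j>1$, the state never vanishes. Writing $\theta=(\theta^0,\ldots,\theta^m)$, we obtain
$$D_s=\{\theta:\ \theta^j=\epsilon_s\theta^0/k_j\}.$$

**Part I: The recursive set.** For $s$ of level $j$, let $P_s$ consist of the vectors with
$$\theta^0=\sqrt m,\qquad|\theta^i|\le1\ \ (0<i<j),\qquad\theta^j=\frac{\epsilon_sc}{2N_j},\qquad\theta^i=0\ \ (i>j).$$
Then $P_s\subseteq D_s\cap\alpha\mathbb B$. Let $P_t=\{(\sqrt m,0,\ldots,0)\}$.

Take $\tau<s\le t$, and let $j'$ be the level of $\tau$. If $s<t$, then $j'$ is at least the level of $s$. Resetting coordinate $j'$ maps $P_s$ into $P_\tau$. It moves each point by at most $c/N_{j'}$, which is at most $\rho(s,\tau)$ by (15). Induction on $s$ gives $P_s\subseteq R_s$. In particular, $R_t$ contains a point with $\theta^0=\sqrt m$.

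**Part II: The exact set.** Consider a sequence defining a point of $C_t$ with $\theta_t^0=y>1/2$. Since $\rho\le1/2$, all its members have $\theta^0_s\ge y-1/2$.

Order all instants by position. The distances between consecutive members of the sequence add up to at most $1$. By the Cauchy–Schwarz inequality, the total variations of the coordinates $1,\ldots,m$ add up to at most $\sqrt m$.

On the instants of level $j$, coordinate $j$ changes sign $N_j-N_{j-1}-1\ge N_j/2$ times and has modulus at least $(y-1/2)/k_j$. Its variation is therefore at least $c(y-1/2)/(2\sqrt m)$. Summing over $j$ gives $y\le1/2+2/c$.

Thus $\kappa_t(R)\ge\sqrt m/(1/2+2/c)$, which proves both claims. ∎

**Remark 5.** The recursion checks that the oscillation forced at each level is affordable, but not that all of them are affordable together. Such an accumulation of orthogonal oscillations is familiar from lower bounds for Euclidean embeddings [14]. For badly approximable $T$, Theorem 3 gives $\kappa_t(R)\le2\sqrt{\ln(t/c)}$, so the order in (ii) is exact.

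## VI. Adaptive Data-Driven Min-Max MPC

Let $\bar\omega=0$, let $\ell(u,x)$ be a positive definite quadratic stage cost, and impose the constraint $\|C_xx+C_uu\|\le1$.

Suppose that $P\succ0$, $F$ and $\bar\gamma\ge\|x_0\|_P^2$ have the following property. Whenever $\|x\|_P^2\le\bar\gamma$, the input $Fx$ satisfies the constraint and
$$\ell(Fx,x)+\|(A+BF)x\|_P^2\le\|x\|_P^2\qquad\text{for all }[A\ \ B]\in\Sigma_p.\tag{16}$$
The initial semidefinite program of [1], if feasible, provides such data. We replace $\mathcal S_t$ by $\mathcal R_t$ in the one-step problem of [1]. With $z=(x_t,u)$, the input $u_t$ solves
$$\min_{u:\ \|C_xx_t+C_uu\|\le1}\ \ell(u,x_t)+\max_{\Theta\in\mathcal R_t}\|\Theta z\|_P^2.\tag{17}$$

**Theorem 5.** Under Assumptions 1 and 2 and the conditions above, (17) is feasible at all times, the constraint is satisfied, and $x_t\to0$ exponentially. Moreover, for every $u$ feasible in (17),
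$$\ell(u_t,x_t)+\|x_{t+1}\|_P^2\le\ell(u,x_t)+\Big(\|\Theta_tz\|_P+2\kappa_t(R)\|P\|^{1/2}h_{C_t}(z)\Big)^2.\tag{18}$$

*Proof.* As in [1], $Fx_t$ is feasible when $\|x_t\|_P^2\le\bar\gamma$. Since $\Theta_t\in\mathcal R_t\subseteq\Sigma_p$, optimality and (16) give
$$\|x_{t+1}\|_P^2\le\|x_t\|_P^2-\ell(u_t,x_t).$$
The first three claims follow by induction.

The left-hand side of (18) is at most the optimal value of (17). By Lemma 1, every $\Theta\in\mathcal R_t$ satisfies $\|(\Theta-\Theta_t)z\|\le2\kappa_t(R)h_{C_t}(z)$, which gives (18). ∎

**Remark 6.** Inequality (18) compares the scheme with a one-step controller that knows $\Theta_t$. By Theorem 2, the error term is within a time-independent factor of the one for the exact set. By Theorem 1, no such factor exists for the uncertainty radius of $\mathcal S_t$ over all data records.

## VII. Examples

### A. Lipschitz Dynamics

Use the data (4) with $t\ge12$, $\beta=t^{-2}$ and $\alpha=2$. The proof of Theorem 1 shows that $-(1,1)\in S_t$. Hence $\mathcal S_t$ contains $[1\ \ 0]$, which no gain stabilizes asymptotically.

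The same proof gives $\mathcal R_t\subseteq[2\ \ 1]+(5/t)\mathcal B$. The gain $F=-2$ therefore satisfies $|A+BF|\le5\sqrt5/t<1$ on all of $\mathcal R_t$. These data suffice to find a gain that stabilizes every consistent pair at time $t$, but the set (2) does not reveal it.

### B. Periodic Dynamics

The periodic example of [1] has a Lipschitz bound and period $12$. With the exact bound $L_{12}=0$, Remark 1 gives $L_i=\beta\operatorname{dist}(i,12\mathbb Z)$. By Theorem 3,
$$\kappa_t(R)\le2\sqrt{\ln12}<3.2$$
for every input sequence, noise bound and time.

## VIII. Conclusion

Under norm bounds, intersecting one enlarged set per sample can lose a factor proportional to the length of the record. Feeding past sets into the same intersection limits the loss to a function of $n+m$, for arbitrary lag bounds. For periodic Lipschitz bounds with an irrational period, the worst case of this function is $\sqrt{n+m}$ up to a logarithmic factor.

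Several questions remain. For arbitrary lag bounds, we have only located the exponent of $n+m$ between $1/2$ and $3/2$. The numerical constants are not optimized, and they are large for small systems. The description of $\mathcal R_t$ grows with time, and we have not given a fixed-size representation with the same guarantee. Ellipsoidal bounds whose shape depends on the lag, as allowed in [1], also remain to be treated.
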